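\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bind}{b_{\mathrm{ind}}}
\newcommand{\bcoop}{b_{\mathrm{coop}}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bG}{\bm{G}}

\begin{document}
\title{Decentralized Information and Energy Transmission in Gaussian Multiple Access Channels with Maximum-Likelihood Decoding: The Nash Region to Within 0.101 Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies decentralized simultaneous information and energy transmission in the $K$-user Gaussian multiple access channel with positive signal-to-noise ratios. Each transmitter selects an arbitrary block code, of any blocklength, to maximize its own rate subject to a common minimum energy rate. The receiver decodes every message by maximum likelihood. Stability is understood in the sense of $\eta$-Nash equilibria as $\eta\to0$. The stable power splits between information and energy, and the stable energy rates, are determined exactly. The stable information rates are determined to within $0.101$ bit per user, for every $K\geqslant2$ and every feasible energy requirement. Specifically, the whole dominant face of the capacity region of each stable split is stable, and every equilibrium lies within $0.101$ bit per user of the face of its own split. Its total loss relative to that face is at most $\frac12\log_2(1+\ln K)$ bits. A positive gap is unavoidable: whenever a stable split gives information power to two or more transmitters, some equilibrium lies strictly below its face. This contrasts with the game in which transmitters choose only their rates, whose pure equilibria are sum-rate optimal.
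\end{abstract}

\section{Introduction}
A radio signal that delivers a message also delivers energy, which a device without a wired supply can harvest. Simultaneous information and energy transmission (SIET) concerns the trade-off between these two uses of one waveform~\cite{Varshney}. In the Gaussian multiple access channel (G-MAC) with an energy harvester (EH), independent inputs are best for information, whereas correlated inputs add coherently at the EH. When a controller assigns the codes, the resulting limits are given by the information-energy capacity region~\cite{FS,BPKP}.

Without a controller, an operating point can persist only if no transmitter gains by leaving it. Belhadj Amor, Perlaza, and Poor~\cite{BPP} formulated this requirement as a game and described its $\eta$-Nash equilibrium ($\eta$-NE) region for three restricted receivers. The present paper considers the receiver that decodes each message optimally, whatever codes are chosen. Such a receiver exploits the structure of the interference. The best reply of a transmitter then depends on the codebooks of the others, and not only on their powers and rates.

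\subsection{Previous Works}
The main results of~\cite[Theorems~2--4]{BPP} concern single-user decoding (SUD), successive interference cancellation (SIC) in a fixed order, and time-sharing between them. The regions are expressed through the rates of Gaussian codebooks, and the converse passes through the assertion that equilibrium inputs are i.i.d.\ Gaussian~\cite[Lemma~3]{BPP}. The problem without an EH is treated in~\cite{BP}, together with a sequential game that includes the receiver.

Gaji\'c and Rimoldi~\cite{GR} found the equilibria of a two-user G-MAC game. Zhu, Tembine, and Ba\c{s}ar~\cite{ZTB} showed that, when $K$ transmitters choose rates inside the capacity region, the pure equilibria form exactly its dominant face. Equilibria are also sum-rate optimal when Gaussian transmitters choose covariance matrices~\cite{Yu} or power allocations over fading states~\cite{Lai}. Berry and Tse~\cite{BT} introduced a Nash region in which the actions are arbitrary codes of arbitrary blocklengths and decoding is by maximum likelihood (ML). They approximated it to within one bit for the two-user Gaussian interference channel. Their conventions on blocklengths and on the limit $\eta\to0$ are adopted here.

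Several ingredients of the proofs come from earlier work. Deviating by coding across many blocks of the opponents, and blocking a deviation with a saturated superposition layer, are ideas from~\cite{BT}. Submodularity was used to bound the inefficiency of equilibria by Vetta~\cite{Vetta}; for the entropy of sums, see Madiman~\cite{Madiman}. Rate splitting is taken from Rimoldi and Urbanke~\cite{RU}. Perturbations of Gaussian densities were used to disprove Gaussian optimality in other networks by Abbe and Zheng~\cite{AZ} and by Liu~\cite{Liu}.

\subsection{Contributions}
For ML decoding, positive signal-to-noise ratios (SNRs), and $\eta\to0$, this paper proves three statements.
\begin{enumerate}
\item The power splits and energy rates that occur at equilibrium are characterized exactly, with no assumption on the form of the codes.
\item The equilibrium information rates are characterized to within $0.101$ bit per user, uniformly in $K$, the SNRs, and the energy requirement. The inner bound consists of dominant faces, as the works above suggest. The new part is the outer bound, which holds for all codes.
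\item Inefficient pure equilibria exist at every stable split in which at least two transmitters have information power. Hence, under optimal decoding, equilibrium inputs need not be Gaussian and the dominant face is not the whole answer.
\end{enumerate}
The exact set of equilibrium information rates is not determined here.

\subsection{Structure of the Paper}
Section~\ref{sec:model} defines the channel and the game. Section~\ref{sec:main} states and discusses the two theorems, which are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. Section~\ref{sec:conc} lists the questions that remain open.

\section{$K$-User Gaussian MAC with Minimum Energy Rate $b$}\label{sec:model}
Let $\K=\{1,\dots,K\}$, with $K\geqslant2$. For $x\in\mathbb{R}^K$ and $A\subseteq\K$, write $x(A)=\sum_{i\in A}x_i$. Entropies are in bits, $H_2$ is the binary entropy function, $|\cdot|$ is the Euclidean norm of a vector, and $\C(x)=\frac12\log_2(1+x)$.

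\subsection{Channel Model}
After normalizing the power budgets and noise variances to one, the outputs at the receiver and at the EH are
\begin{equation}
Y_{1,t}=\sum_{i\in\K}\sqrt{S_i}\,X_{i,t}+Z_t,\qquad
Y_{2,t}=\sum_{i\in\K}g_iX_{i,t}+Q_t,
\end{equation}
where $S_i=\mathrm{SNR}_{1i}>0$ and $g_i=\sqrt{\mathrm{SNR}_{2i}}>0$. The pairs $(Z_t,Q_t)$ are i.i.d., with standard Gaussian marginals. The transmitters and the receiver share an i.i.d.\ sequence $\Omega_1,\Omega_2,\dots$, with values in a standard Borel space and independent of the messages and the noise. Its law is arbitrary and may be degenerate.

\subsection{Information Transmission}
A transmit configuration $s_i$ consists of a blocklength $n_i$, a finite message set $\mathcal{M}_i$, and an encoder. The encoder maps a uniform message and the common randomness of one block to a codeword in $\mathbb{R}^{n_i}$, whose expected squared norm is at most $n_i$. The rate is $R_i=\frac1{n_i}\log_2|\mathcal{M}_i|$. The encoder is applied to consecutive blocks, and all messages are independent.

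For a profile $s=(s_1,\dots,s_K)$, time is divided into \emph{frames} whose length $n$ is a common multiple of $n_1,\dots,n_K$. Different frames are i.i.d. The receiver knows $s$ and forms the ML estimate of each message from the output and the common randomness of its frame. No SUD, SIC, or joint decoder has a smaller error probability for that message. Let $P_{\mathrm{error}}(s)$ be the largest of these error probabilities over the messages of a frame.

\subsection{Energy Transmission}
Let $\bX_i$ be the input of transmitter $i$ over a frame, and let $\Omega$ be the common randomness of that frame. For random vectors in $\mathbb{R}^n$, set $\langle\bV,\bW\rangle=\frac1n\Ex[\bV\cdot\bW]$, with norm $\|\cdot\|$. Define
\begin{equation}
\mu_i=\Ex[\bX_i\mid\Omega],\qquad \beta_i=\|\bX_i-\mu_i\|^2 .
\end{equation}
The vector $\beta\in[0,1]^K$ is the \emph{power split} of $s$. The power constraint reads $\beta_i+\|\mu_i\|^2\leqslant1$. The inputs are independent given $\Omega$, so the expected energy per channel use at the EH is
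\begin{equation}\label{eq:energy}
B(s)=1+\sum_{i\in\K}g_i^2\beta_i+\Big\|\sum_{i\in\K}g_i\mu_i\Big\|^2 .
\end{equation}
The quantities $P_{\mathrm{error}}(s)$, $\beta$, and $B(s)$ do not depend on the choice of $n$. Over many frames, the empirical energy rate tends to $B(s)$ almost surely. Thus the probability of energy outage at level $B$ vanishes, for every positive margin, if and only if $B\leqslant B(s)$.

With full power and aligned $\mu_i$, the energy rate is
\begin{equation}\label{eq:E}
E(\beta)=\bind+2\sum_{i<j}g_ig_j\sqrt{(1-\beta_i)(1-\beta_j)},
\qquad \bind=1+\sum_{i\in\K}g_i^2 .
\end{equation}
The minimum energy rate $b$ is assumed to lie in $[0,\bcoop]$, where $\bcoop=E(0,\dots,0)$.

\subsection{Centralized Simultaneous Information and Energy Transmission}
Given a split $\beta$, let $P_i=\beta_iS_i$ and
\begin{align}
\mathcal{C}(\beta)&=\{R\in\mathbb{R}_+^K:\ R(A)\leqslant\C(P(A))\text{ for all }A\subseteq\K\},\\
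\mathcal{F}(\beta)&=\{R\in\mathcal{C}(\beta):\ R(\K)=\C(P(\K))\}.
\end{align}
The set $\mathcal{F}(\beta)$ is the \emph{dominant face} of $\mathcal{C}(\beta)$. The information-energy capacity region consists of the tuples $(R,B)$ with $R\in\mathcal{C}(\beta)$ and $b\leqslant B\leqslant E(\beta)$ for some $\beta$~\cite[Theorem~1]{BPP}.

\subsection{Game Formulation}
Fix $\epsilon\in(0,\frac12)$. A profile is \emph{$\epsilon$-feasible} if $P_{\mathrm{error}}(s)<\epsilon$ and $B(s)\geqslant b$. In the game $\mathcal{G}(b,\epsilon)$, the players are the transmitters and the actions are all transmit configurations. Following~\cite{BPP}, the utilities are
\begin{equation}
u_i(s)=\begin{cases}R_i,&\text{if $s$ is $\epsilon$-feasible},\\-1,&\text{otherwise.}\end{cases}
\end{equation}

\subsection{$\eta$-Nash Equilibria}
\begin{definition}[$\eta$-NE]
A profile $s$ is an $\eta$-NE of $\mathcal{G}(b,\epsilon)$ if $u_i(s_i',s_{-i})\leqslant u_i(s)+\eta$ for every $i\in\K$ and every configuration $s_i'$, of any blocklength.
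\end{definition}

A sequence of profiles $s^\ell$ is \emph{reliable} if $s^\ell$ is $\epsilon_\ell$-feasible with $\epsilon_\ell\to0$, and its rates, splits, and energy rates converge. It \emph{supports} $(R,B)$ if its rates tend to $R$ and $b\leqslant B\leqslant\lim_\ell B(s^\ell)$.

\begin{definition}[$\eta$-NE Region and Nash Region]
The set $\N_\eta(K,b)$ consists of the tuples supported by a reliable sequence in which every $s^\ell$ is an $\eta$-NE of $\mathcal{G}(b,\epsilon_\ell)$. The Nash region is $\N(K,b)=\bigcap_{\eta>0}\N_\eta(K,b)$.
\end{definition}

An \emph{equilibrium sequence} is a reliable sequence of $\eta_\ell$-NE with $\eta_\ell\to0$. Let $\N(K,b;\beta)$ be the set of tuples supported by equilibrium sequences whose splits tend to $\beta$. A diagonal argument gives $\N(K,b)=\bigcup_\beta\N(K,b;\beta)$. The split $\beta$ is called \emph{stable} if $\N(K,b;\beta)\neq\emptyset$.

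\section{Main Results}\label{sec:main}
\subsection{Nash Region With Maximum-Likelihood Decoding}
Let $b^*=\max\{b,\bind\}$ and
\begin{equation}
\mathcal{B}(b)=\begin{cases}\{(1,\dots,1)\},&b<\bind,\\ \{\beta\in[0,1]^K:E(\beta)=b\},&b\geqslant\bind.\end{cases}
\end{equation}
Define the constants
\begin{equation}
\rho_m=\min\Big\{\frac{m+3}4,\ 1+\ln m\Big\},\qquad \gamma=\frac18\log_2\frac74<0.101 .
\end{equation}
Finally, let $\mathcal{O}(\beta)$ be the set of all $R\in\mathcal{C}(\beta)$ such that
\begin{equation}\label{eq:outer}
2^{2R(\K\setminus A)}+P(A)\leqslant\rho_{|A|}\,2^{2R(\K)}\qquad\text{for all nonempty }A\subseteq\K .
\end{equation}

\begin{theorem}[Nash Region With ML Decoding]\label{thm:region}
Let $K\geqslant2$, let all SNRs be positive, and let $b\in[0,\bcoop]$. A split $\beta$ is stable if and only if $\beta\in\mathcal{B}(b)$. For every such split,
\begin{equation}\label{eq:sandwich}
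\mathcal{F}(\beta)\times[b,b^*]\ \subseteq\ \N(K,b;\beta)\ \subseteq\ \mathcal{O}(\beta)\times[b,b^*].
\end{equation}
Moreover, for every $R\in\mathcal{O}(\beta)$ there is an $R'\in\mathcal{F}(\beta)$ with
\begin{equation}\label{eq:gap}
0\leqslant R_i'-R_i\leqslant\gamma\quad\text{for all }i\in\K,\qquad
R'(\K)-R(\K)\leqslant\tfrac12\log_2\rho_K .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p1}.\end{IEEEproof}

\subsection{Inefficient Equilibria}
\begin{theorem}[Equilibria Below the Dominant Face]\label{thm:bad}
For every $a>0$ there is a constant $c(a)>0$, depending only on $a$, with the following property. Under the assumptions of Theorem~\ref{thm:region}, let $\beta\in\mathcal{B}(b)$, and suppose that $P_i\geqslant a(1+P(\K))$ for at least two indices $i$. Then $\N(K,b;\beta)$ contains a tuple $(R,b^*)$ with
\begin{equation}
R(\K)\leqslant\C(P(\K))-c(a).
\end{equation}
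In particular, the first inclusion in~\eqref{eq:sandwich} is strict whenever two of the $\beta_i$ are positive.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p2}.\end{IEEEproof}

\subsection{Observations}
\subsubsection{Optimality of the best equilibria}
Any split with $E(\beta)\geqslant b$ can be increased continuously toward $(1,\dots,1)$ until it enters $\mathcal{B}(b)$. Every achievable information rate tuple is therefore dominated by a stable one. The SIC points of~\cite[Theorem~3]{BPP} are vertices of the faces $\mathcal{F}(\beta)$. In~\cite{BPP}, different points of a face call for different decoding orders or schedules. Here a single receiver makes all of them stable.

\subsubsection{The SUD point}
For $A=\{i\}$, inequality~\eqref{eq:outer} reads $R_i\geqslant\C\big(P_i2^{-2R(\K\setminus\{i\})}\big)$. Suppose that $P_i$ and one other power are positive. The SUD rates of~\cite[Theorem~2]{BPP} then satisfy $R(\K\setminus\{i\})<\C(P(\K\setminus\{i\}))$, so they violate this inequality. They are not stable at that split under ML decoding.

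\subsubsection{The threshold $b=\bind$}
At this value, $\mathcal{B}(b)$ contains every split with at most one coordinate below one, whereas~\cite{BPP} lists only $(1,\dots,1)$. By giving up a vanishing amount of power, one transmitter can force another to send a strong energy-carrying signal (Lemma~\ref{lem:means}).

\subsubsection{Fixed $\eta$}
The inner bound and Theorem~\ref{thm:bad} give points of $\N_\eta(K,b)$ for every $\eta>0$. The sets $\N_\eta(K,b)$ are compact and decrease to $\N(K,b)$. Hence, for a given channel and $b$, and all sufficiently small $\eta$, every rate tuple of $\N_\eta(K,b)$ is within $0.101$ bit per user of $\bigcup_{\beta\in\mathcal{B}(b)}\mathcal{F}(\beta)$.

\subsection{Case of Two Users: Example}
Let $K=2$ and let all four SNRs equal $10$, as in~\cite{BPP}, so that $\bind=21$. For $b<21$, the sum capacity is about $2.196$ bits and the SUD point has sum rate about $0.933$ bit. By Theorem~\ref{thm:region}, every tuple of the Nash region has sum rate above $2.035$ bits. By Theorem~\ref{thm:bad}, some tuple falls short of the sum capacity. This shortfall does not vanish when the common SNR grows, because $a=\frac13$ is admissible whenever that SNR is at least one. At $b=21$, the split $(0,1)$ becomes stable, with rates $(0,\C(10))$.

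\section{Proof of Theorem~\ref{thm:region}}\label{sec:p1}
The proof first reduces the game to the maximization of one entropy. Fix an $\epsilon$-feasible profile with frame length $n$ and split $\beta$, and let $\bZ$ be the receiver noise over a frame. Put
\[
\bV_i=\sqrt{S_i}(\bX_i-\mu_i),\qquad \bV_A=\sum_{i\in A}\bV_i,\qquad \bY=\bV_\K+\bZ,\qquad \bY_{-i}=\bY-\bV_i .
\]
Given $\Omega$, the $\bV_i$ are independent and centered, and $\bY$ is equivalent to the receiver's output. Also, $\|\bV_i\|^2=P_i$. Define
\[
\Psi(\bW)=\tfrac1n h(\bW\mid\Omega)-\tfrac12\log_2(2\pi e),\qquad \Lambda(\bW)=2^{2\Psi(\bW)} .
\]
Let $\bG$ be a standard Gaussian vector independent of everything else. The maximum-entropy bound and the conditional entropy power inequality~\cite{EK} state that
\begin{equation}\label{eq:epi}
\Lambda(\bW)\leqslant\|\bW\|^2,\qquad \Lambda(\bW+\sqrt v\,\bG)\geqslant\Lambda(\bW)+v\quad(v\geqslant0).
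\end{equation}
Set $\delta=2\epsilon\big(\C(S(\K))+K\big)+KH_2(\epsilon)$. This quantity tends to zero with $\epsilon$ and does not depend on the codes.

\begin{lemma}[Rates and Entropies]\label{lem:fano}
For every $A\subseteq\K$,
\[
R(A)-\delta\leqslant\Psi(\bV_A+\bZ)\leqslant\min\{R(A),\C(P(A))\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $M_A$ collect the messages sent by the transmitters in $A$ during the frame. Then $n\Psi(\bV_A+\bZ)=I(M_A;\bV_A+\bZ\mid\Omega)$. Together with~\eqref{eq:epi}, this gives the upper bound. An observer of $(\bV_A+\bZ,\Omega)$ can simulate the other transmitters, and so can decode each message in $M_A$ with error probability below $\epsilon$. There are at most $nK$ such messages. Fano's inequality, applied to each of them, gives $\Psi(\bV_A+\bZ)\geqslant(1-\epsilon)R(A)-KH_2(\epsilon)$. In particular, $R(A)\leqslant2(\C(S(\K))+K)$, and the lower bound follows.
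\end{IEEEproof}

Next, let $\nu_i=\sum_{j\neq i}g_j\mu_j$ and
\[
E_i(t)=1+\sum_{j\neq i}g_j^2\beta_j+\|\nu_i\|^2+g_i^2+2g_i\|\nu_i\|\sqrt{1-t},\qquad t\in[0,1].
\]
If transmitter $i$ uses a configuration $s_i'$ with information power $t$ and conditional mean $\mu$, then~\eqref{eq:energy} gives
\begin{equation}\label{eq:slack}
E_i(t)-B(s_i',s_{-i})=g_i^2\big(1-t-\|\mu\|^2\big)+2g_i\big(\sqrt{1-t}\,\|\nu_i\|-\langle\mu,\nu_i\rangle\big).
\end{equation}
Both terms are nonnegative. Both vanish if $\mu$ has norm $\sqrt{1-t}$ and the direction of $\nu_i$, or any direction when $\nu_i=0$. The largest information power available to transmitter $i$ is therefore
\[
\bar\beta_i=\max\{t\in[0,1]:E_i(t)\geqslant b\}\geqslant\beta_i .
\]
Call a random vector $\bV\in\mathbb{R}^n$ \emph{admissible for $i$} if it is independent of $\bY_{-i}$ given $\Omega$ and $\|\bV\|^2\leqslant\bar\beta_iS_i$. Define
\begin{equation}
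\Delta_i=\sup_{\bV\text{ admissible for }i}\Psi(\bV+\bY_{-i})-\Psi(\bY)\ \geqslant0 .
\end{equation}

\begin{lemma}[Value of the Best Deviation]\label{lem:dev}
For every $\epsilon$-feasible profile and every $i\in\K$,
\[
\Big|\sup_{s_i'}u_i(s_i',s_{-i})-R_i-\Delta_i\Big|\leqslant2\delta .
\]
Consequently, a reliable sequence is an equilibrium sequence if and only if $\Delta_i\to0$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Let $u^*$ denote the supremum of the utility, and let
\[
\Gamma=\sup_{\bV}\Psi(\bV+\bY_{-i})-\Psi(\bY_{-i})=\sup_{\bV}\tfrac1nI(\bV;\bV+\bY_{-i}\mid\Omega),
\]
where $\bV$ is admissible for $i$. By Lemma~\ref{lem:fano}, $\Gamma-\Delta_i=\Psi(\bY)-\Psi(\bY_{-i})$ is within $\delta$ of $R_i$. It suffices to show that $\Gamma\leqslant u^*\leqslant\Gamma+\delta$.

\emph{Upper bound.} Consider an $\epsilon$-feasible deviation of rate $R_i'$, and a frame of the new profile made of $L$ old frames. By~\eqref{eq:slack}, its information power is at most $\bar\beta_i$. Let $\bV^{(k)}$ be its centered received signal in the $k$th old frame, and define $\bY_{-i}^{(k)}$ and $\Omega^{(k)}$ likewise. The pairs $(\bY_{-i}^{(k)},\Omega^{(k)})$ are i.i.d., and $\bV^{(k)}$ is independent of $\bY_{-i}^{(k)}$ given $\Omega^{(k)}$. Fano's inequality for the messages of transmitter $i$ and the subadditivity of entropy give
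\[
(1-\epsilon)R_i'-H_2(\epsilon)\leqslant\frac1{Ln}\sum_{k=1}^L\Big[h\big(\bV^{(k)}+\bY_{-i}^{(k)}\mid\Omega^{(k)}\big)-h\big(\bY_{-i}^{(k)}\mid\Omega^{(k)}\big)\Big].
\]
The average over $k$ of the conditional laws of $\bV^{(k)}$ given $\Omega^{(k)}$ defines an admissible vector. By the concavity of entropy, the right-hand side is at most $\Gamma$. Since $\Gamma\leqslant\C(S(\K))$, it follows that $R_i'\leqslant\Gamma+\delta$.

\emph{Lower bound.} Write an admissible $\bV$ as $F(\Omega,T)$, with $T$ uniform on $[0,1]$ and independent of $(\Omega,\bY_{-i})$. The channel from $\tau\in[0,1]$ to $(\Omega,F(\Omega,\tau)+\bY_{-i})$ is memoryless across frames. Assign to $\tau$ the cost $\|F(\Omega,\tau)\|^2$. The coding theorem with an input cost~\cite[Ch.~7]{Gallager} gives codes over many frames with average cost at most $\|\bV\|^2$, arbitrarily small error probability $\epsilon'$, and rate per channel use arbitrarily close to $\frac1nI(\bV;\bV+\bY_{-i}\mid\Omega)$.

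Such a code has information power $t\leqslant\bar\beta_i$. Replace its conditional mean by one that makes~\eqref{eq:slack} vanish. This does not affect decoding, respects the power constraint, and gives the energy rate $E_i(t)\geqslant b$. A receiver could decode the new message, subtract its signal, add a simulated signal of the old configuration $s_i$, and run the old decoders. Every ML error probability is thus at most $P_{\mathrm{error}}(s)+\epsilon'$, which is below $\epsilon$ for small $\epsilon'$. Hence $u^*\geqslant\Gamma$.
\end{IEEEproof}

\begin{remark}
The upper bound uses only the reliability of the deviating transmitter, while the deviation in the lower bound keeps all messages reliable. Both theorems therefore also hold when a deviating transmitter disregards the errors of the others.
\end{remark}

Theorem~\ref{thm:region} is the conjunction of the following three propositions.

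\begin{proposition}\label{prop:conv}
If $(R,B)\in\N(K,b;\beta)$, then $\beta\in\mathcal{B}(b)$, $B\in[b,b^*]$, and $R\in\mathcal{O}(\beta)$.
\end{proposition}
\begin{proposition}\label{prop:ach}
If $\beta\in\mathcal{B}(b)$, then $\mathcal{F}(\beta)\times[b,b^*]\subseteq\N(K,b;\beta)$.
\end{proposition}
\begin{proposition}\label{prop:gap}
For every $R\in\mathcal{O}(\beta)$, some $R'\in\mathcal{F}(\beta)$ satisfies~\eqref{eq:gap}.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:conv}}
Take an equilibrium sequence that supports $(R,B)$ and whose splits $\beta^\ell$ tend to $\beta$. By Lemma~\ref{lem:dev}, $\Delta_i^\ell\to0$ for all $i$. By Lemma~\ref{lem:fano}, $R\in\mathcal{C}(\beta)$ and, along the sequence,
\begin{equation}\label{eq:lim}
\Lambda(\bV_A+\bZ)\to2^{2R(A)}\qquad\text{for all }A\subseteq\K .
\end{equation}

\subsubsection{Power split and energy rate}
Adding independent Gaussian noise of variance $(\bar\beta_i^\ell-\beta_i^\ell)S_i$ to $\bV_i$ yields an admissible vector. By~\eqref{eq:epi},
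\[
2^{2\Delta_i^\ell}\geqslant1+\frac{(\bar\beta_i^\ell-\beta_i^\ell)S_i}{1+S(\K)},
\]
so $\bar\beta_i^\ell\to\beta_i$. Pass to a subsequence along which the Gram matrix of $\mu_1^\ell,\dots,\mu_K^\ell$ converges. Represent the limit by vectors $\mu_1,\dots,\mu_K$ in a Euclidean space. Identities~\eqref{eq:energy} and~\eqref{eq:slack} pass to the limit, with $B_\infty=\lim_\ell B(s^\ell)\geqslant b$ as the energy rate.

If $\beta=(1,\dots,1)$, then all $\mu_i$ vanish and $B_\infty=\bind\geqslant b$. Thus $\beta\in\mathcal{B}(b)$ and $B_\infty=b^*$.

Otherwise, consider any $i$ with $\beta_i<1$. For large $\ell$, $\bar\beta_i^\ell<1$, and so $E_i^\ell(\bar\beta_i^\ell)=b$ by continuity. In the limit, $E_i(\beta_i)=b\leqslant B_\infty$. Hence $B_\infty=b$, and both terms of~\eqref{eq:slack} vanish at $(t,\mu)=(\beta_i,\mu_i)$. This means that $\|\mu_i\|=\sqrt{1-\beta_i}>0$ and that $\nu_i$ is a nonnegative multiple of $\mu_i$. The vector $\sum_jg_j\mu_j=g_i\mu_i+\nu_i$ is then a positive multiple of $\mu_i$. This holds for every $i$ with $\beta_i<1$, and $\mu_i=0$ for the other indices. All the $\mu_i$ are therefore aligned, and~\eqref{eq:energy} gives $b=B_\infty=E(\beta)\geqslant\bind$. Again $\beta\in\mathcal{B}(b)$ and $B_\infty=b^*$.

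\subsubsection{Information rates}
The following numerical lemma supplies the constants $\rho_m$.

\begin{lemma}\label{lem:rec}
Let $w_0=1$, and let $w_k,p_k\geqslant0$ satisfy
\begin{equation}\label{eq:rec}
(1+p_k)w_k+p_k^2\leqslant w_{k-1},\qquad k=1,\dots,m .
\end{equation}
Then $w_m+\sum_{k=1}^mp_k\leqslant\rho_m$.
\end{lemma}
\begin{IEEEproof}
For $k=1$, \eqref{eq:rec} gives $w_1+p_1\leqslant1$. For $k\geqslant2$, it gives $w_k+p_k-w_{k-1}\leqslant p_k-p_k^2\leqslant\frac14$. Summing yields the bound $(m+3)/4$, which equals $\rho_m$ for $m\leqslant3$.

Let $m\geqslant4$, and set $\pi_k=\prod_{j\leqslant k}(1+p_j)$, with $\pi_0=1$. Multiplying~\eqref{eq:rec} by $\pi_{k-1}$ and summing gives
\begin{equation}\label{eq:tel}
\pi_mw_m+\sum_{k=1}^m\pi_{k-1}p_k^2\leqslant1 .
\end{equation}
Since $\sqrt{\pi_k}-\sqrt{\pi_{k-1}}\leqslant\frac12p_k\sqrt{\pi_{k-1}}$, the Cauchy--Schwarz inequality and~\eqref{eq:tel} give $\sqrt{\pi_m}\leqslant1+\frac12\sqrt m\leqslant\sqrt m$. Using $p\leqslant\ln(1+p)+p^2$ and~\eqref{eq:tel} once more,
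\[
w_m+\sum_{k=1}^mp_k\leqslant\ln\pi_m+w_m+\sum_{k=1}^mp_k^2\leqslant\ln m+1 .
\]
\end{IEEEproof}

Fix a nonempty $A\subseteq\K$. After passing to a subsequence and relabeling, assume that $A=\{1,\dots,m\}$ and that the received information powers of every $s^\ell$ satisfy $P_1\geqslant\dots\geqslant P_m$. Until the limit is taken, all quantities refer to $s^\ell$. Let $\theta=\max_i2^{2\Delta_i}$ and $\bW_k=\bY-\bV_1-\dots-\bV_k$. Set $w_0=1$ and, for $1\leqslant k\leqslant m$,
\[
p_k=\frac{P_k}{\Lambda(\bY)},\qquad
w_k=\frac{\Lambda(\bW_k+\sqrt{P_k}\,\bG)-P_k}{\Lambda(\bY)} .
\]
By~\eqref{eq:epi}, these numbers are bounded uniformly in $\ell$, and $w_k\geqslant\Lambda(\bW_k)/\Lambda(\bY)>0$. The vector $\sqrt{P_k}\,\bG$ is admissible for $k$, so
\begin{equation}\label{eq:gdev}
\Lambda(\bY_{-k}+\sqrt{P_k}\,\bG)\leqslant\theta\Lambda(\bY).
\end{equation}

Let $k\geqslant2$. The vector $\bY$ is obtained from $\bW_{k-1}$ by adding $\bV_1+\dots+\bV_{k-1}$, which is independent of $(\bV_k,\bW_{k-1},\bG)$ given $\Omega$. By data processing,
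\[
I(\bV_k;\bW_{k-1}+\sqrt{P_k}\,\bG\mid\Omega)\geqslant I(\bV_k;\bY+\sqrt{P_k}\,\bG\mid\Omega).
\]
Exponentiating, and then using~\eqref{eq:epi} and~\eqref{eq:gdev}, gives
\begin{equation}\label{eq:ratio}
\frac{\Lambda(\bW_{k-1}+\sqrt{P_k}\,\bG)}{\Lambda(\bW_k+\sqrt{P_k}\,\bG)}
\geqslant\frac{\Lambda(\bY+\sqrt{P_k}\,\bG)}{\Lambda(\bY_{-k}+\sqrt{P_k}\,\bG)}
\geqslant\frac{1+p_k}\theta .
\end{equation}
The denominator on the left equals $(w_k+p_k)\Lambda(\bY)$. Because $P_{k-1}\geqslant P_k$, inequality~\eqref{eq:epi} bounds the numerator by
\[
\Lambda(\bW_{k-1}+\sqrt{P_{k-1}}\,\bG)-(P_{k-1}-P_k)=(w_{k-1}+p_k)\Lambda(\bY).
\]
Hence~\eqref{eq:ratio} implies
\begin{equation}\label{eq:step}
(1+p_k)(w_k+p_k)\leqslant\theta(w_{k-1}+p_k).
\end{equation}
For $k=1$, \eqref{eq:step} is a restatement of~\eqref{eq:gdev}.

Now let $\ell\to\infty$ along a subsequence on which all $w_k$ and $p_k$ converge. Since $\theta\to1$, the limits satisfy~\eqref{eq:rec}. By~\eqref{eq:lim}, they also satisfy $p_k=P_k2^{-2R(\K)}$ and $w_m\geqslant2^{2R(\K\setminus A)-2R(\K)}$. Lemma~\ref{lem:rec} gives~\eqref{eq:outer}, which proves Proposition~\ref{prop:conv}.

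\subsection{Proof of Proposition~\ref{prop:ach}}\label{sec:ach}
Three lemmas are needed. They are used again in Section~\ref{sec:p2}.

\begin{lemma}[Energy-Carrying Signals]\label{lem:means}
Let $\beta\in\mathcal{B}(b)$. There are splits $\beta^\ell\leqslant\beta$ with $\beta^\ell\to\beta$, and constants $x_i^\ell\geqslant0$, with the following property. Any encoders with split $\beta^\ell$ and conditional means $\mu_i=(x_i^\ell,\dots,x_i^\ell)$ meet the power constraints, deliver the energy rate $b^*$, and have $\bar\beta_i\leqslant\beta_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
If $\beta=(1,\dots,1)$, take $\beta^\ell=\beta$ and $x_i^\ell=0$.

If $b>\bind$, take $\beta^\ell=\beta$ and $x_i^\ell=\sqrt{1-\beta_i}$. The energy rate is $E(\beta)=b$. By~\eqref{eq:E}, at least two of the $x_i^\ell$ are positive, so every $\nu_i$ is nonzero. Each $E_i$ is then strictly decreasing with $E_i(\beta_i)=b$, and hence $\bar\beta_i=\beta_i$.

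In the remaining case, $b=\bind$ and $\beta_k<1$ for exactly one $k$. Choose $j\neq k$ and small numbers $\tau_\ell\downarrow0$. Set
\[
x_k^\ell=\sqrt{1-\beta_k},\qquad x_j^\ell=\tau_\ell,\qquad
\beta_j^\ell=1-\tau_\ell^2-2\tau_\ell x_k^\ell g_k/g_j .
\]
Let the other $x_i^\ell$ be zero, and let $\beta_i^\ell=\beta_i$ for $i\neq j$. By~\eqref{eq:energy}, the energy rate is exactly $\bind$. Since $\nu_k\neq0$ and $E_k(\beta_k)=b$, one has $\bar\beta_k=\beta_k$. For $i\neq k$, trivially $\bar\beta_i\leqslant1=\beta_i$.
\end{IEEEproof}

\begin{lemma}[Continuity of Entropy]\label{lem:cont}
Let $(U_\ell,W_\ell)$ converge weakly to $(U,W)$ in $\{0,1\}\times\mathbb{R}$, with $\sup_\ell\Ex W_\ell^2<\infty$. Let $N$ be independent of these pairs, with a bounded continuous density and a finite second moment. Then $h(W_\ell+N\mid U_\ell)\to h(W+N\mid U)$. Moreover, for $p\geqslant0$ and independent $V$,
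\begin{equation}\label{eq:usc}
\limsup_{\ell\to\infty}\ \sup_{\Ex V^2\leqslant p}h(V+W_\ell+N\mid U_\ell)\leqslant\sup_{\Ex V^2\leqslant p}h(V+W+N\mid U).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\phi\leqslant L$ be the density of $N$, with $L\geqslant1$. The joint densities $q_\ell(u,y)=\Ex[\mathbf{1}\{U_\ell=u\}\phi(y-W_\ell)]$ converge pointwise and are bounded by $L$. For $0\leqslant q\leqslant L$,
\[
|q\ln q|\leqslant q(\ln L+|y|)+e^{-|y|}.
\]
The second-moment bound therefore makes $\int_{|y|>T}|q_\ell\ln q_\ell|\,dy$ uniformly small for large $T$. Bounded convergence on $[-T,T]$ and $H(U_\ell)\to H(U)$ give the first claim. The laws with $\Ex V^2\leqslant p$ form a weakly compact set. Applying the first claim along a convergent subsequence of near-maximizers gives~\eqref{eq:usc}.
\end{IEEEproof}

\begin{lemma}[Codes With Exact Marginals]\label{lem:codes}
Let finitely many $T_j$ be independent and uniform on $\mathbb{F}_2^d$, and let $Y=f((T_j)_j)+Z$ for a real function $f$. Suppose that positive rates $r_j$ satisfy $r(A)<I(T_A;Y\mid T_{A^c})$ for all nonempty $A$. Then this multiple access channel has deterministic codes of a common blocklength, with rates arbitrarily close to the $r_j$ and arbitrarily small joint error probability, in which every code symbol is exactly uniform on $\mathbb{F}_2^d$.
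\end{lemma}
\begin{IEEEproof}
Let $k_j=\lfloor nr_j\rfloor$. Encode message $j$ by a uniformly random affine map from $\mathbb{F}_2^{k_j}$ to $(\mathbb{F}_2^d)^n$, chosen independently for each $j$. The codewords are uniform and pairwise independent. These are the only properties of the ensemble used in the random-coding proof of the multiple access coding theorem~\cite[Ch.~4]{EK}, so the expected error probability tends to zero. For a fixed map, a symbol is exactly uniform if the corresponding $d\times k_j$ block of the matrix has rank $d$. This fails for some symbol with probability at most $n\sum_j2^{d-k_j}$, which tends to zero. Some realization therefore has both properties.
\end{IEEEproof}

Let $\beta\in\mathcal{B}(b)$ and $R\in\mathcal{F}(\beta)$. Call transmitter $i$ \emph{active} if $P_i>0$. Active transmitters have $R_i\geqslant\C(P(\K))-\C(P(\K\setminus\{i\}))>0$. The others have $R_i=0$, use a single message, and send only the constant $x_i^\ell$ of Lemma~\ref{lem:means}.

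Any centered law of variance $P_i>0$ is a weak limit of centered variables $V_i^\ell=f_i^\ell(T_i)$ of variance exactly $\beta_i^\ell S_i$, with $T_i$ uniform on $\mathbb{F}_2^\ell$. Indeed, the averages of its quantile function over $2^\ell$ equal subintervals converge to it in $L^2$, and an affine correction tending to the identity fixes the first two moments. Apply this \emph{dyadic approximation} to the Gaussian law of variance $P_i$, for each active $i$. By Lemma~\ref{lem:cont}, the mutual informations in Lemma~\ref{lem:codes} tend to $\C(P(A))$.

Lemma~\ref{lem:codes} thus gives codes whose rates tend to $R$ and whose error probabilities tend to zero. Let transmitter $i$ send $x_i^\ell+f_i^\ell(T_{i,t})/\sqrt{S_i}$, where $T_{i,t}$ is its $t$th code symbol. The split is exactly $\beta^\ell$. By Lemma~\ref{lem:means}, the sequence is reliable, its energy rate is $b^*$, and $\bar\beta_i\leqslant\beta_i$. Then~\eqref{eq:epi} and Lemma~\ref{lem:fano} give
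\[
\Delta_i\leqslant\C(P(\K))-\Psi(\bY)\to0 .
\]
Proposition~\ref{prop:ach} follows from Lemma~\ref{lem:dev}.

\subsection{Proof of Proposition~\ref{prop:gap}}
Divide~\eqref{eq:outer} by $2^{2R(\K\setminus A)}$ and use $R(\K\setminus A)\leqslant\C(P(\K\setminus A))$. This gives
\begin{equation}\label{eq:low}
R(A)+\tfrac12\log_2\rho_{|A|}\geqslant\C(P(\K))-\C(P(\K\setminus A)).
\end{equation}
Furthermore, $(m+3)/4\leqslant(7/4)^{m/4}$ for all integers $m\geqslant1$. Indeed, equality holds at $m=4$, and the ratio $(m+4)/(m+3)$ is above $(7/4)^{1/4}$ for $m\leqslant3$ and below it for $m\geqslant4$. Thus $\frac12\log_2\rho_m\leqslant\gamma m$.

Let $R'$ maximize the sum rate over $\mathcal{C}(\beta)\cap\prod_i[R_i,R_i+\gamma]$. Call $D\subseteq\K$ tight if $R'(D)=\C(P(D))$. Since $D\mapsto\C(P(D))$ is submodular, unions of tight sets are tight. Let $D$ be the largest tight set, possibly empty, and let $A=\K\setminus D$. Every $i\in A$ has $R_i'=R_i+\gamma$, as otherwise $R_i'$ could be increased. If $A$ were nonempty, \eqref{eq:low} would give
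\[
R'(\K)=\C(P(D))+R(A)+\gamma|A|\geqslant\C(P(\K)),
\]
so $\K$ would be tight, a contradiction. Hence $D=\K$ and $R'\in\mathcal{F}(\beta)$. The bound on the total loss is~\eqref{eq:low} with $A=\K$. Proposition~\ref{prop:gap}, and with it Theorem~\ref{thm:region}, is proved.

\section{Proof of Theorem~\ref{thm:bad}}\label{sec:p2}
Transmitter~1 uses a superposition code whose first layer is a binary variable $U$, sent at the rate $I(U;Y)$. This layer limits transmitter~2 through $h(Y\mid U)$, whereas transmitter~1 is limited through $h(Y)$. The first step is to find input laws that are optimal for these two different criteria and to show that their sum is not Gaussian. The second step turns these laws into codes.

\subsection{An Auxiliary Game}
Fix $\alpha>0$ and $\sigma^2\geqslant0$. Let $V_1$, $V_2$, and $N$ be independent real variables, where $\Ex V_1^2\leqslant\alpha$, $\Ex V_2^2\leqslant1$, and $N$ is centered Gaussian with variance $\sigma^2$. Generate $U\in\{0,1\}$ from $V_1$ alone, with
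\[
\Pr[U=1\mid V_1]=\kappa(V_1),\qquad \kappa(v)=\tfrac12+\tfrac14\tanh v .
\]
Put $W=V_1+N$ and $Y=V_2+W$. In the auxiliary game, player~1 chooses the law of $V_1$ to maximize $h(Y)$, and player~2 chooses the law of $V_2$ to maximize $h(Y\mid U)$.

\begin{lemma}[Existence]\label{lem:exist}
If $\sigma^2>0$, the auxiliary game has an equilibrium. At every equilibrium, $V_1$ and $V_2$ are centered, with variances $\alpha$ and $1$.
\end{lemma}
\begin{IEEEproof}
By Glicksberg's fixed-point theorem~\cite{Glicksberg}, an equilibrium exists if the action sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is jointly continuous and concave in the player's own action. Here the action sets are convex and weakly compact, and entropy is concave. Joint continuity follows from Lemma~\ref{lem:cont}, since $\kappa$ is bounded and continuous. If the variance of $V_i$ were below its second-moment limit, player $i$ could center $V_i$ and add independent Gaussian noise. By the entropy power inequality, this would strictly increase its payoff.
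\end{IEEEproof}

\begin{lemma}[A Gaussian Input Is Not a Best Reply]\label{lem:pert}
Let $\sigma^2\geqslant0$, let $V_1$ be centered Gaussian with variance $\alpha$, and let $G$ be an independent standard Gaussian variable. There is an independent $V'$, with a bounded continuous density and second moment $1$, such that $h(V'+W\mid U)>h(G+W\mid U)$.
\end{lemma}
\begin{IEEEproof}
By symmetry, $U$ is uniform. The function $q(u\mid y)=\Pr[U=u\mid G+W=y]$ is continuous in $y$, with values in $[\frac14,\frac34]$. Given $G+W=y$, the variable $V_1$ is Gaussian with a fixed variance and mean $\alpha y/(\alpha+1+\sigma^2)$. Thus $q(1\mid y)\to\frac34$ as $y\to+\infty$. Define the bounded continuous function
\[
\chi(x)=\Ex\big[-\log_2q(U\mid x+W)\big].
\]
As $x\to+\infty$, $\chi(x)\to\frac12\log_24+\frac12\log_2\frac43>1$. On the other hand, $\Ex\chi(G)=H(U\mid G+W)\leqslant1$. Hence $\chi$ is not constant. Since it is bounded, the functions $1$, $x^2$, and $\chi$ are linearly independent. There is therefore a continuous, compactly supported $f$ with
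\[
\Ex f(G)=\Ex[G^2f(G)]=0,\qquad \Ex[\chi(G)f(G)]=1 .
\]

For small $\tau>0$, let $V_\tau$ have density $(1+\tau f)\phi$, where $\phi$ is the standard Gaussian density. Then $\Ex V_\tau^2=1$. Let $p$ be the centered Gaussian density of $G+W$, so that the density of $G+W$ given $U=u$ is $p(y\mid u)=2p(y)q(u\mid y)$. One has
\[
h(V_\tau+W\mid U)=\Ex\big[-\log_2p(V_\tau+W\mid U)\big]-D_\tau,
\]
where $D_\tau$ is the relative entropy of $(V_\tau+W,U)$ with respect to $(G+W,U)$. By data processing, $D_\tau\leqslant D(V_\tau\|G)\leqslant\tau^2\Ex[f(G)^2]\log_2e$. The term $\Ex[-\log_2p(V_\tau+W)]$ does not depend on $\tau$, because $\Ex(V_\tau+W)^2$ does not. The term involving $q$ equals $\Ex\chi(V_\tau)=\Ex\chi(G)+\tau$. Consequently,
\[
h(V_\tau+W\mid U)=h(G+W\mid U)+\tau-D_\tau,
\]
and $V'=V_\tau$ has the required property for small $\tau$.
\end{IEEEproof}

\begin{lemma}[Uniform Entropy Deficit]\label{lem:def}
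For every $a>0$ there is a $c(a)>0$ such that, whenever $a\leqslant\alpha\leqslant1/a$ and $0<\sigma^2\leqslant1/a$, every equilibrium of the auxiliary game satisfies
\[
h(Y)\leqslant\tfrac12\log_2\big(2\pi e(\alpha+1+\sigma^2)\big)-c(a).
\]
\end{lemma}
\begin{IEEEproof}
Otherwise, there is a sequence of parameters and equilibria along which the deficit tends to zero. Pass to a subsequence such that $\alpha_\ell\to\alpha\geqslant a$, $\sigma_\ell^2\to\sigma^2\geqslant0$, and $V_{i,\ell}\to V_i$ weakly for $i=1,2$. Then $(U_\ell,W_\ell,Y_\ell)$ converges weakly to the corresponding triple $(U,W,Y)$.

By Lemma~\ref{lem:exist}, the deficit is the relative entropy of $Y_\ell$ with respect to the Gaussian law with the same mean and variance. By Pinsker's inequality, $Y$ is centered Gaussian with variance $\alpha+1+\sigma^2$. Also, $h(Y_\ell)\to h(Y)$. Cram\'er's theorem~\cite{Cramer} states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. So $V_1$ and $V_2$ are Gaussian. Their second moments are at most $\alpha$ and $1$, and their variances add up to $\alpha+1$. They are therefore centered, with variances $\alpha$ and $1$.

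Let $V'$ be given by Lemma~\ref{lem:pert}. Lemma~\ref{lem:cont}, with $V'$ in the role of the noise, and the optimality of $V_{2,\ell}$ give
\begin{align*}
h(V'+W\mid U)&=\lim_\ell h(V'+W_\ell\mid U_\ell)
\leqslant\limsup_\ell\big[h(Y_\ell)-I(U_\ell;Y_\ell)\big]\\
&\leqslant h(Y)-I(U;Y)=h(V_2+W\mid U).
\end{align*}
The last inequality is the lower semicontinuity of mutual information under weak convergence. Since $V_2$ is standard Gaussian, this contradicts Lemma~\ref{lem:pert}.
\end{IEEEproof}

\subsection{Construction of the Codes}
Relabel the transmitters so that $P_1,P_2\geqslant a(1+P(\K))$. The parameters
\[
\alpha=P_1/P_2,\qquad \sigma^2=\Big(1+\sum_{j\geqslant3}P_j\Big)\Big/P_2
\]
satisfy the assumptions of Lemma~\ref{lem:def}. Take an equilibrium of the auxiliary game, and multiply $V_1$, $V_2$, and $N$ by $\sqrt{P_2}$ without changing $U$. Write the scaled noise as $Z+\sum_{j\geqslant3}V_j$, with independent centered Gaussian $V_j$ of variances $P_j$. With $Y=\sum_jV_j+Z$ and $Y_{-i}=Y-V_i$, the equilibrium conditions become
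\begin{equation}\label{eq:br}
\sup_{\Ex V^2\leqslant P_1}h(V+Y_{-1})=h(Y),\qquad
\sup_{\Ex V^2\leqslant P_2}h(V+Y_{-2}\mid U)=h(Y\mid U).
\end{equation}
Successive decoding in the order $U,V_2,V_1,V_3,\dots,V_K$ gives the rates
\[
r_0=I(U;Y),\qquad r_2=I(V_2;Y\mid U),\qquad r_1=I(V_1;Y\mid U,V_2),
\]
and $r_j=\C\big(P_j/(1+\sum_{k>j}P_k)\big)$ for $j\geqslant3$. Set $R_1=r_0+r_1$ and $R_j=r_j$ for $j\geqslant2$. By the chain rule and Lemma~\ref{lem:def},
\begin{equation}\label{eq:sum}
R(\K)=h(Y)-h(Z)\leqslant\C(P(\K))-c(a).
\end{equation}
The rate $r_0$ is positive because $\kappa$ is strictly increasing, so that $\operatorname{Cov}(U,Y)>0$. The rates $r_1$ and $r_2$ are positive because $V_1$ and $V_2$ remain nondegenerate given $U$. Inactive transmitters are handled as in Section~\ref{sec:ach}.

Take $\beta^\ell$ and $x_i^\ell$ from Lemma~\ref{lem:means}. For each active $j\geqslant2$, let $V_j^\ell=f_j^\ell(T_j)$ be a dyadic approximation of $V_j$. For transmitter~1, use two independent uniform variables $T_0,T_1\in\mathbb{F}_2^\ell$. Let $U^\ell$ be a binary function of $T_0$ whose law tends to that of $U$. Approximate the two conditional quantile functions of $V_1$ given $U$ as before, and apply a single affine correction. This gives a centered $V_1^\ell=f_1^\ell(U^\ell,T_1)$ of variance $\beta_1^\ell S_1$, with $(U^\ell,V_1^\ell)\to(U,V_1)$ weakly. Put $Y^\ell=\sum_jV_j^\ell+Z$ and $Y^\ell_{-i}=Y^\ell-V_i^\ell$.

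Regard $T_0$ and the active $T_j$ as the inputs of a multiple access channel with output $Y^\ell$. This output depends on $T_0$ only through $U^\ell$. Hence the successive decoding rates in the order $0,2,1,3,\dots,K$ are differences of entropies covered by Lemma~\ref{lem:cont}, and they converge to the $r_j$. For large $\ell$, these rates multiplied by $1-1/\ell$ meet the conditions of Lemma~\ref{lem:codes}. That lemma provides codes, for messages $M_j$, whose rates tend to the $r_j$ and whose error probabilities tend to zero.

Transmitter~1 sends the pair $(M_0,M_1)$, and each active transmitter $j\geqslant2$ sends $M_j$. The input of transmitter $i$ at time $t$ is $x_i^\ell+V_{i,t}^\ell/\sqrt{S_i}$, where $V_{i,t}^\ell$ and $U_t^\ell$ are computed from the code symbols at that time. At every time $t$, these variables have exactly the joint law of $(U^\ell,V_1^\ell,\dots,V_K^\ell)$. By Lemma~\ref{lem:means}, the resulting sequence of profiles is reliable, supports $(R,b^*)$, and has $\bar\beta_i\leqslant\beta_i$. By Lemma~\ref{lem:fano} and~\eqref{eq:sum},
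\begin{equation}\label{eq:base}
\Psi(\bY)\to h(Y)-h(Z).
\end{equation}

\subsection{Absence of Profitable Deviations}
Let $\bV$ be admissible for $i$, with coordinates $\tilde V_1,\dots,\tilde V_n$, so that $\|\bV\|^2\leqslant P_i$. The codes do not use $\Omega$, so $\bV$ can be taken independent of the messages and the noise. Removing the conditioning on $\Omega$ gives
\[
\Psi(\bV+\bY_{-i})\leqslant\tfrac1nh(\bV+\bY_{-i})-h(Z).
\]
In the three cases below, the terms $o(1)$ tend to zero as $\ell\to\infty$, uniformly in $\bV$.

\textbf{Case 1: $i=1$.} Subadditivity, the exact marginals, and concavity in the law of $\tilde V_t$ give
\[
\tfrac1nh(\bV+\bY_{-1})\leqslant\sup_{\Ex V^2\leqslant P_1}h(V+Y_{-1}^\ell)\leqslant h(Y)+o(1),
\]
where the last step uses~\eqref{eq:usc} and~\eqref{eq:br}.

\textbf{Case 2: $i=2$.} The message $M_0$ determines $U_1^\ell,\dots,U_n^\ell$. Conditioning on it and applying the same steps,
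\begin{align*}
\tfrac1nh(\bV+\bY_{-2})&\leqslant\tfrac1nH(M_0)+\tfrac1n\sum_{t=1}^nh\big(\tilde V_t+Y^\ell_{-2,t}\mid U_t^\ell\big)\\
&\leqslant r_0+\sup_{\Ex V^2\leqslant P_2}h(V+Y_{-2}^\ell\mid U^\ell)+o(1)\\
&\leqslant I(U;Y)+h(Y\mid U)+o(1)=h(Y)+o(1).
\end{align*}

\textbf{Case 3: $i\geqslant3$.} Conditioning on $(M_0,M_1,M_2)$ removes the signals of transmitters 1 and 2. The maximum-entropy bound then gives
\[
\tfrac1nh(\bV+\bY_{-i})\leqslant r_0+r_1+r_2+\tfrac12\log_2\Big(2\pi e\Big(1+\sum_{j\geqslant3}P_j\Big)\Big)+o(1)=h(Y)+o(1).
\]

Together with~\eqref{eq:base}, these bounds show that $\Delta_i\to0$ for all $i$. By Lemma~\ref{lem:dev}, $(R,b^*)\in\N(K,b;\beta)$. In view of~\eqref{eq:sum}, Theorem~\ref{thm:bad} is proved.

\section{Conclusion}\label{sec:conc}
For the G-MAC with an EH, positive SNRs, arbitrary block codes, and ML decoding, the stable power splits and energy rates have been found exactly in the limit $\eta\to0$. The stable information rates have been located to within $0.101$ bit per user. The freedom to choose codebooks creates inefficient equilibria, but their sum rate is within $\frac12\log_2(1+\ln K)$ bits of the sum capacity of their power split.

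Three questions remain open. The first is the exact lower boundary of the Nash region. The second is the size of $c(a)$, which is obtained here by compactness and is not explicit. The third is whether the worst total loss stays bounded as $K\to\infty$; the two theorems place it between a positive constant and $\frac12\log_2(1+\ln K)$.

\begin{thebibliography}{99}
\bibitem{Varshney} L.~R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008, pp. 1612--1616.
\bibitem{FS} A.~M. Fouladgar and O.~Simeone, ``On the transfer of information and energy in multi-user systems,'' \emph{IEEE Commun. Lett.}, vol.~16, no.~11, pp. 1733--1736, 2012.
\bibitem{BPKP} S.~Belhadj Amor, S.~M. Perlaza, I.~Krikidis, and H.~V. Poor, ``Feedback enhances simultaneous information and energy transmission in multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, pp. 5244--5265, 2017.
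\bibitem{BPP} S.~Belhadj Amor, S.~M. Perlaza, and H.~V. Poor, ``Decentralized simultaneous information and energy transmission in $K$-user multiple access channels,'' arXiv:1606.04432, 2016.
\bibitem{BP} S.~Belhadj Amor and S.~M. Perlaza, ``Decentralized $K$-user Gaussian multiple access channels,'' in \emph{Proc. NETGCOOP}, 2016, pp. 45--55.
\bibitem{GR} V.~Gaji\'c and B.~Rimoldi, ``Game theoretic considerations for the Gaussian multiple access channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008, pp. 2523--2527.
\bibitem{ZTB} Q.~Zhu, H.~Tembine, and T.~Ba\c{s}ar, ``A constrained evolutionary Gaussian multiple access channel game,'' arXiv:1103.2493, 2011.
\bibitem{Yu} W.~Yu, W.~Rhee, S.~Boyd, and J.~M. Cioffi, ``Iterative water-filling for Gaussian vector multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, pp. 145--152, 2004.
\bibitem{Lai} L.~Lai and H.~El Gamal, ``The water-filling game in fading multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp. 2110--2122, 2008.
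\bibitem{BT} R.~A. Berry and D.~N.~C. Tse, ``Shannon meets Nash on the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp. 2821--2836, 2011.
\bibitem{Vetta} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2002, pp. 416--425.
\bibitem{Madiman} M.~Madiman, ``On the entropy of sums,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2008, pp. 303--307.
\bibitem{RU} B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~2, pp. 364--375, 1996.
\bibitem{AZ} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp. 721--733, 2012.
\bibitem{Liu} J.~Liu, ``Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels,'' arXiv:2209.00163, 2022.
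\bibitem{EK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Glicksberg} I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, no.~1, pp. 170--174, 1952.
\bibitem{Cramer} H.~Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol.~41, pp. 405--414, 1936.
\end{thebibliography}
\end{document}
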